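# SEPARATE SMOOTHING OF UNCONSTRAINED GAUSSIAN COVARIANCE PARAMETERS VIA LOG ODDS, AND ITS COST IN DIMENSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* A covariance matrix that changes with covariates is often modelled through unconstrained coordinates, so that each coordinate can have its own model and bandwidth. We ask whether the coordinates can be chosen so that each is estimable with no smoothness assumption on the others. For centred Gaussian responses we show that they can, in every dimension $p$ and without ordering the variables. We construct a permutation-equivariant diffeomorphism from the positive definite cone onto Euclidean space in which every coordinate is the log odds of two fixed events. Under eigenvalue bounds and a design density bounded above and below, local polynomial smoothing attains the minimax rate of each coordinate's own Hölder class, even if the other coordinates are merely measurable. The constants are $\exp\{O(p\log p)\}$. We also prove a nearly exponential lower bound for every unconstrained parametrization that respects a common change of scale, including the modified Cholesky decomposition and the matrix logarithm. For some coordinate, a confidence bound that is valid whatever the other coordinates are needs $\exp(cp/\log^2p)$ observations to be finite, with probability one half, on all well-conditioned data. For this task the optimal sample size in that class is $\exp(p^{1+o(1)})$.

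*Key words and phrases:* Covariance matrix, incidental parameters, local linear estimator, modified Cholesky decomposition, spherical Radon transform, unconstrained parametrization.

## 1. Introduction

Let $Y$ be a centred $p$-dimensional Gaussian response whose covariance matrix $\Sigma(U)$ depends on a covariate $U$. Each entry of $\Sigma(u)$ is the regression function of a product $y_jy_k$, so it can be smoothed without regard to the other entries. The entries are, however, tied together by positive definiteness. Separate models for them need not define a covariance function, and separate fits need not form a covariance matrix. For this reason Yin et al. (2010) used one bandwidth for the whole matrix.

Chen and Leng (2015) smoothed the unconstrained coordinates of the modified Cholesky decomposition (Pourahmadi (1999)) instead. They sought a positive definite estimator that gives each component its own degree of smoothing and is insensitive to the order of the variables. Their estimator is always positive definite. Their theory, however, assumes that every component has two continuous derivatives, and order invariance holds only approximately. One rough component can spoil the rate for a smooth one, as is known for a mean and a variance function (Wang et al. (2008); Shen et al. (2020)).

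This leaves a basic question. Is there an unconstrained, order-free parametrization in which each coordinate is a regression problem of its own, as each raw entry is? If so, what does it cost?

Many other parametrizations have been studied. They include the matrix logarithm (Chiu, Leonard, and Tsui (1996)), transforms of the correlation matrix (Archakov and Hansen (2021); Hansen and Tong (2026)), and gradients of convex functions (Zwiernik (2023)). Kim and Zhang (2026) developed covariate-dependent Cholesky factors in high dimensions. To our knowledge, none of this work gives a guarantee for each coordinate when the others are arbitrary.

We give three results for Gaussian responses.

1. For every $p$ there is an unconstrained, order-free parametrization in which each coordinate is the log odds of two fixed events. Covariance regression then reduces exactly to $p(p+1)/2$ binary regressions. A second construction uses an order but respects changes of scale.
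2. Under eigenvalue bounds, each of these coordinates can be estimated at the rate that would be optimal if all the others were known. The others may be discontinuous or may depend on unobserved covariates.
3. Removing the constraint has a nearly exponential price in $p$. In every scale-compatible unconstrained parametrization, an honest and informative confidence bound for some coordinate requires $\exp(cp/\log^2p)$ observations. These terms are defined in Section 3. Our constructions require at most $\exp(p\log p+Cp)$. For variances and correlations, which are constrained, a bounded number suffices.

Conditioning is a classical remedy for incidental parameters (Neyman and Scott (1948); Andersen (1970)). Bonhomme, Jochmans, and Weidner (2026) call an estimating function fully orthogonal if it is unbiased at every value of the nuisance parameter, and they note that informative ones need not exist. We choose the parameters so that every one of them has a bounded, fully orthogonal estimating function. For $p=2$ this can be done with the quadrant formula of Sheppard (1899). Taking ratios to cancel a normalizing constant is familiar from Besag (1975). Our lower bound borrows from Klartag and Regev (2011) the combination of the spherical Radon transform with hypercontractivity. We add an exact identity that turns mixtures of singular Gaussian laws into signed Wishart mixtures.

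Section 2 defines the parametrizations and the estimator. Section 3 states the theorems, and Section 4 discusses their scope. Three lemmas and all proofs are in the Supplementary Material that follows.

## 2. Local Linear Estimation via Log Odds

Let $p\ge2$ and $d=p(p+1)/2$. Write $\mathcal P$ for the cone of positive definite $p\times p$ matrices and $P_\Sigma$ for the law $N(0,\Sigma)$. For $M>1$, let $\mathcal K_M\subset\mathcal P$ consist of the matrices with eigenvalues in $[1/M,M]$. We use $|\cdot|$ for the Euclidean norm of a vector or array, $\|\cdot\|$ for the operator norm, and $e_1,\dots,e_p$ for the standard basis.

An *unconstrained parametrization* is a homeomorphism $F=(F_1,\dots,F_d)$ from $\mathcal P$ onto $\mathbb R^d$. It is a *log-odds parametrization* if
$$F_a(\Sigma)=\log\frac{P_\Sigma(A_a^+)}{P_\Sigma(A_a^-)},\qquad a=1,\dots,d, \tag{2.1}$$
where $A_a^+$ and $A_a^-$ are disjoint Borel sets of positive volume, each symmetric about the origin. In that case let
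$$\kappa_M(F)=\min_{a,\pm}\ \min_{\Sigma\in\mathcal K_M}P_\Sigma(A_a^\pm)>0 .$$

If $Y\mid U\sim N(0,\Sigma(U))$, then (2.1) gives
$$\operatorname{logit}P\big(Y\in A_a^+\mid Y\in A_a^+\cup A_a^-,\ U=u\big)=F_a\{\Sigma(u)\}. \tag{2.2}$$
Thus the observations that fall in $A_a^+\cup A_a^-$ follow an exact logistic model for the $a$th coordinate. The other coordinates affect only which observations are retained. The difficulty is to choose the events so that every vector of $d$ log odds comes from exactly one positive definite matrix.

**An order-free construction.** Put $\epsilon=1/(20p)$. Let $B(x)$ be the union of the two cubes $\pm x+[-\epsilon,\epsilon]^p$, and let $O=\{y:|y|>2\}$. Define the symmetric matrix $\Lambda(\Sigma)$ by
$$\Lambda_{jk}=\log\frac{P_\Sigma\{B(e_j+e_k)\}}{P_\Sigma\{B(e_j-e_k)\}}\quad(j\ne k),\qquad \Lambda_{jj}=\log\frac{P_\Sigma(O)}{P_\Sigma\{B(e_j)\}}. \tag{2.3}$$
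The idea is as follows. With $\Omega=\Sigma^{-1}$, the entry $\Lambda_{jk}$ is roughly $-2\Omega_{jk}$, and $\Lambda_{jj}-\Lambda_{kk}$ is roughly $(\Omega_{jj}-\Omega_{kk})/2$. These quantities determine $\Omega$ up to a multiple of the identity. In that last direction, the unbounded event $O$ drives the diagonal of $\Lambda$ from $+\infty$ at the boundary of the cone to $-\infty$.

**An ordered construction.** For $l<j$, let $C_{jl}=\{y:|y_l|>\sum_{k<j,\,k\ne l}|y_k|\}$, and define
$$\Theta_{jl}=\log\frac{P_\Sigma(C_{jl},\ y_jy_l>0)}{P_\Sigma(C_{jl},\ y_jy_l<0)},\qquad \Theta_{jj}=\log\frac{P_\Sigma(|y_j|>1)}{P_\Sigma(|y_j|\le1)}. \tag{2.4}$$
Here $\Theta_{jl}$ measures the agreement in sign between $y_j$ and $y_l$ when $y_l$ dominates the other predecessors of $y_j$.

**The estimator.** Fix a coordinate $a$ and a number $0<\kappa\le\kappa_M(F)$. From a sample $(Y_i,U_i)$ with $U_i\in[0,1]^q$, form
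$$R_i=1(Y_i\in A_a^+\cup A_a^-),\qquad Z_i=1(Y_i\in A_a^+).$$
Let $K_h(\cdot)=h^{-q}K(\cdot/h)$ for a kernel $K$. Let $x_i$ be the vector of monomials of degree at most $\ell$ in $(U_i-u)/h$, beginning with $1$. Minimize
$$\sum_{i=1}^nK_h(U_i-u)\,R_i\,(Z_i-\gamma^Tx_i)^2 \tag{2.5}$$
over $\gamma$. Let $\hat\vartheta(u)$ be the fitted intercept clipped to $[\kappa,1-\kappa]$, or $1/2$ if the minimizer is not unique. Set $\hat F_a(u)=\operatorname{logit}\hat\vartheta(u)$. The case $\ell=1$ is local linear estimation.

Each coordinate may have its own bandwidth, degree and covariates. The estimator $\hat\Sigma(u)=F^{-1}\{\hat F(u)\}$ is positive definite for every sample. For $F=\Lambda$ it is also exactly equivariant under permutations and sign changes of the variables, provided each coordinate keeps its tuning choices when relabelled.

## 3. Theoretical Results

Call an unconstrained parametrization *scale-compatible* if, for every $a$ and $s>0$, $F_a(s\Sigma)$ is an increasing function of $F_a(\Sigma)$. This says that multiplying all the variables by one constant does not mix the coordinates. The modified Cholesky decomposition and the matrix logarithm are scale-compatible. So is any parametrization that combines log variances with unconstrained coordinates for the correlation matrix.

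**Theorem 1.** *For every $p\ge2$, the maps $\Lambda$ and $\Theta$ are $C^\infty$ diffeomorphisms from $\mathcal P$ onto $\mathbb R^d$. For every signed permutation matrix $Q$,*
$$\Lambda(Q\Sigma Q^T)=Q\Lambda(\Sigma)Q^T .$$
*The map $\Theta$ is scale-compatible. For both maps,*
$$\kappa_M(F)\ge e^{-5M}\{10p(2\pi M)^{1/2}\}^{-p}. \tag{3.1}$$

**Remark 1.** The modified Cholesky decomposition has no analogue of (2.2), even for $p=2$. Write $y_2=\phi y_1+\sigma\varepsilon$ and fix $\sigma$. Suppose a bounded even function $g$ satisfies $Eg(y_1,y_2)=0$ for all $\phi$ and all $\operatorname{var}(y_1)$. Completeness of the normal scale family for even functions gives $Eg(x,\phi x+\sigma\varepsilon)=0$ for almost every $x$ and all rational $\phi$, hence for all $\phi$. Completeness of the normal location family then gives $g=0$ almost everywhere.

We next fix a log-odds parametrization $F$ and one coordinate $a$.

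*Regularity conditions.*

(a) The vectors $(U_i,\Delta_i,\Sigma_i,Y_i)$ are independent and identically distributed. Given the first three components, $Y_i\sim N(\Delta_i,\Sigma_i)$, where $\Sigma_i\in\mathcal K_M$ and $|\Delta_i|\le\delta\le1$. Only $(U_i,Y_i)$ is observed.

(b) The density of $U_i$ on $[0,1]^q$ is bounded away from zero and infinity.

(c) The kernel is bounded, nonnegative, supported in $[-1,1]^q$, and bounded away from zero near the origin. The bandwidth satisfies $0<h\le1$.

(d) $F_a(\Sigma_i)=\lambda(U_i)$. For some $\beta>0$ and $\ell=\lceil\beta\rceil-1$, the partial derivatives of $\lambda$ of orders $1,\dots,\ell$ are bounded by $L$. Those of order $\ell$ are Hölder continuous with exponent $\beta-\ell$ and constant $L$.

The other $d-1$ coordinates enter only through the eigenvalue bound in (a). They need not even be functions of $U_i$. The vector $\Delta_i$ allows for an error in centring.

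**Theorem 2.** *Under* (a)–(d),
$$\sup_{u\in[0,1]^q}E\{\hat F_a(u)-\lambda(u)\}^2\le C\kappa^{-4}\Big(h^{2\beta}+\frac1{nh^q}+\delta^4\Big),$$
*where $C$ depends only on $M,\beta,L,q$, the kernel and the bounds in* (b). *For $\delta=0$ and $h=n^{-1/(2\beta+q)}$, the risk is $O(n^{-2\beta/(2\beta+q)})$. For $F=\Lambda$ or $\Theta$ and fixed $p$, this is the minimax rate at every point $u$, even if the other coordinates are constant and known.*

**Remark 2.** The density of the retained covariates can be as rough as the other coordinates. This does no harm because local polynomial fitting adapts to the design (Fan (1992)). If the mean is estimated from an independent sample with uniform error at most $\delta$, the theorem applies conditionally on that sample. When $q=1$ and $\beta=2$, as in Chen and Leng (2015), $\delta=O(n^{-1/5})$ is enough.

**Remark 3.** Suppose $\delta=0$ and every coordinate satisfies the conditions, the $a$th with smoothness $\beta_a$ in a known subset of $q_a$ covariates. For $F=\Lambda$ or $\Theta$ the inverse map is locally Lipschitz. Hence, for fixed $p$,
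$$|\hat\Sigma(u)-\Sigma(u)|^2=O_P\Big(\sum_an^{-2\beta_a/(2\beta_a+q_a)}\Big),$$
whatever the total number of covariates.

The constant in Theorem 2 grows rapidly with $p$. To see whether another parametrization or another procedure can avoid such growth, we consider a very modest task.

Let $Y_i\sim N(0,\Sigma_i)$, $i=1,\dots,n$, be independent. A statistic $\hat T\in[0,\infty]$ is an *honest bound* for $F_a$ if
$$P(|t|\le\hat T)\ge0.9\quad\text{whenever }\Sigma_1,\dots,\Sigma_n\in\mathcal P\text{ and }F_a(\Sigma_1)=\dots=F_a(\Sigma_n)=t .$$
It is *informative* if $P(\hat T<\infty)\ge1/2$ whenever $\Sigma_1,\dots,\Sigma_n\in\mathcal K_8$. Let $N(F)$ be the least $n$ for which every coordinate has an honest, informative bound, with $N(F)=\infty$ if there is none. Only finiteness of the bound is demanded, so $N(F)$ does not depend on how the individual coordinates are scaled.

**Theorem 3.** *There are absolute constants $c,C>0$ and $p_0$ such that the following hold for $p\ge p_0$.*

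(i) *Every scale-compatible unconstrained parametrization satisfies $N(F)\ge\exp(cp/\log^2p)$.*

(ii) *Every log-odds parametrization satisfies $1/\kappa_8(F)\ge\exp(cp/\log^2p)$.*

(iii) *For $F=\Lambda$ and $F=\Theta$, both $N(F)$ and $1/\kappa_8(F)$ are at most $\exp(p\log p+Cp)$.*

*Hence the best possible value in each of* (i) *and* (ii) *is $\exp(p^{1+o(1)})$.*

**Remark 4.** The cost comes from requiring the coordinates to be jointly unconstrained. Log variances and Fisher transforms of correlations each range over the real line, but not jointly. They have honest, informative bounds at a sample size that does not depend on $p$. For a log variance, use $|\log y_j^2|+C$ from one observation. A Fisher transform is an increasing function of the log odds of $y_jy_k>0$, so the proof of (iii) applies to it with $\kappa$ an absolute constant.

**Remark 5.** In the definition of an informative bound, $F_a(\Sigma_i)$ may vary with $i$. Very little variation is needed. Suppose each coordinate is $L$-Lipschitz on $\mathcal K_8$ in operator norm. Then (i) still holds if finiteness is required only for sequences in $\mathcal K_8$ along which $F_a$ stays within $L/\log p$ of a constant.

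## 4. Discussion

For Gaussian data, positive definiteness, exact order invariance and separate smoothing of every coordinate can all be had at once. Theorem 3 shows that complete separation is a low-dimensional possibility. Among scale-compatible unconstrained parametrizations, inference that is honest against arbitrary behaviour of the other coordinates requires $p\le(\log n)^{1+o(1)}$. Beyond that range, some restriction on the other coordinates is needed.

The results have limits. The events in (2.3) were chosen to make the proof short and are too rare for routine use, and we report no numerical study. The map $\Lambda$ depends on the unit of measurement, and $\Theta$ depends on the order of the variables. We do not know whether a log-odds parametrization can be both order-free and scale-compatible for all $p$. Theorem 3(i) concerns bounds that are honest without eigenvalue restrictions, so it is not a lower bound on the constant in Theorem 2. We also do not know whether scale compatibility can be dropped from that statement.

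## Supplementary Material

### S1. Preliminaries and lemmas

Let $\sigma$ be the uniform probability on the unit sphere of $\mathbb R^p$. Write $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and $(x)_j=x(x+1)\cdots(x+j-1)$. Except in the proof of Theorem 2, $c$ and $C$ are absolute positive constants. We use four standard facts.

**(F1)** A proper local diffeomorphism from a convex open subset of $\mathbb R^k$ to $\mathbb R^k$ is a diffeomorphism onto $\mathbb R^k$ (Hadamard's theorem; Gordon (1972)).

**(F2)** Let $G$ be a $p\times m$ standard Gaussian matrix with $m\ge p$. With probability at least $1-2e^{-x^2/2}$, all its singular values are within $\sqrt p+x$ of $\sqrt m$ (Davidson and Szarek (2001, Theorem II.13)).

**(F3)** If $f$ is a homogeneous harmonic polynomial of degree $k$, $g$ is standard Gaussian and $r\ge2$, then $\|f(g)\|_r\le(r-1)^{k/2}\|f(g)\|_2$ (Janson (1997, Theorem 5.10)). The same inequality holds under $\sigma$, because $|g|$ is independent of $g/|g|$ and $\||g|^k\|_r\ge\||g|^k\|_2$.

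**(F4)** For $p\ge3$, the spherical Radon transform, which averages a function over the unit vectors orthogonal to a given one, multiplies spherical harmonics of degree $2j$ by
$$\rho_j=(-1)^j\frac{(1/2)_j}{((p-1)/2)_j}$$
(Groemer (1996, Section 3.4)). In particular $|\rho_j|$ decreases in $j$, and $|\rho_j|\le2^{-j}$ for $j\le(p-1)/2$.

For a symmetric matrix $X$, call a number an *average of $X$ on $A$* if it lies between the infimum and the supremum of $y^TXy$ over $y\in A$.

**Lemma 1.** *For each $x$ of the form $e_j$ or $e_j\pm e_k$ with $j<k$, let $w(x)$ be an average of $X$ on $B(x)$. Suppose that, for some real $s$ and $T\ge0$,*
$$|w(e_j)-s|\le T,\qquad|w(e_j+e_k)-w(e_j-e_k)|\le T$$
*for all such indices. Then $\|X-sI\|\le|s|/3+2pT$.*

*Proof.* Let $\mu$ be the largest absolute entry of $X-sI$. Each $x$ has $\ell_1$ norm at most 2. So, for $y\in B(x)$,
$$|y^TXy-x^TXx|\le|s|(4\epsilon+p\epsilon^2)+\mu(4p\epsilon+p^2\epsilon^2)\le\frac{|s|}{4p}+\frac\mu4=:\tau .$$
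Hence $|X_{jj}-s|\le T+\tau$, and $4|X_{jk}|\le T+2\tau$ for $j\neq k$. It follows that $\mu\le T+\tau$, which gives $p\mu\le|s|/3+4pT/3$. Finally, $\|X-sI\|\le p\mu$. ∎

From now on $m=25p$, and $G$ is a $p\times m$ standard Gaussian matrix. The vectors $\zeta$ and $\zeta'$ are standard Gaussian in $\mathbb R^m$, independent of each other and of $G$.

**Lemma 2.** *Let $f$ be a homogeneous harmonic polynomial of degree $2j\ge2$ on $\mathbb R^p$, and put $H(G)=E\{f(G\zeta')\mid G\}$. If $r\ge2$ and $rj\le p/2$, then*
$$\|H(G)\|_r\le\{Cp(rjp)^{1/2}\}^j\,\|f\|_{L^2(\sigma)} .$$

*Proof.* Let $\mathbf h$ be an array of homogeneous harmonic polynomials of degree $k\ge1$ in standard Gaussian variables. Each entry is an eigenfunction of $x\cdot\nabla-\sum_i\partial_i^2$ with eigenvalue $k$. Gaussian integration by parts gives
$$kE|\mathbf h|^r=E\big\langle\nabla(|\mathbf h|^{r-2}\mathbf h),\nabla\mathbf h\big\rangle\le(r-1)E\big(|\mathbf h|^{r-2}|\nabla\mathbf h|^2\big), \tag{S.1}$$
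with equality when $r=2$. By Hölder's inequality,
$$\|\mathbf h\|_r\le(r/k)^{1/2}\|\nabla\mathbf h\|_r . \tag{S.2}$$

For $0\le i\le j$, let $\mathbf H_i(G)=E\{(\nabla^{2i}f)(G\zeta')\mid G\}$. Its entries are homogeneous harmonic polynomials of degree $2(j-i)$ in $G$. For any polynomial $\varphi$, integration by parts in $\zeta'$ gives
$$\nabla_G\,E\{\varphi(G\zeta')\mid G\}=E\{(\nabla^2\varphi)(G\zeta')\mid G\}\,G .$$
Therefore $|\nabla\mathbf H_i|\le\|G\|\,|\mathbf H_{i+1}|$.

Define $r_i$ by $1/r_i=1/r-i/p$, so that $r\le r_i\le2r$. By (F2), the $L^p$ norm of $\|G\|$ is at most $C\sqrt p$. Thus (S.2) and Hölder's inequality give
$$\|\mathbf H_i\|_{r_i}\le C\{rp/(j-i)\}^{1/2}\,\|\mathbf H_{i+1}\|_{r_{i+1}},\qquad 0\le i<j .$$
The array $\mathbf H_j=\nabla^{2j}f$ is constant. Let $g\sim N(0,I_p)$. Applying the case $r=2$ of (S.1) repeatedly, and using $j\le p/4$, we obtain
$$|\nabla^{2j}f|^2=(2j)!\,Ef(g)^2=(2j)!\,E|g|^{4j}\,\|f\|_{L^2(\sigma)}^2\le(2j)!\,(2p)^{2j}\|f\|_{L^2(\sigma)}^2 .$$
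Multiplying these bounds and using $(2j)!/j!\le(2j)^j$ proves the lemma. ∎

The next lemma is the main step of the lower bound. It says that a mixture of singular Gaussian laws can be imitated by a mixture of well-conditioned ones, even when the null vectors are confined to an arbitrary set of polynomially small measure.

**Lemma 3.** *For each $p\ge p_0$ there is a positive random variable $s$ with the following property. Let $V$ be a symmetric Borel subset of the sphere with $\sigma(V)\ge1/\{p(p+1)\}$. Let $v$ be uniform on $V$ and independent of $s$, and let $P_1$ be the mixture of the laws $N\{0,s(I-vv^T)\}$. Then some mixture $P_0$ of laws $P_\Sigma$ with $\Sigma\in\mathcal K_8$ satisfies*
$$\sup_A|P_1(A)-P_0(A)|\le\exp(-cp/\log^2p).$$

*Proof. Step 1: the singular mixture.* Put $D=p(p+1)$ and $f=1_V/\sigma(V)$. Expand $f=\sum_{j\ge0}f_j$, where $f_j$ is a spherical harmonic of degree $2j$ and $f_0=1$. Extend each $f_j$ to a homogeneous polynomial. With $\nu=\log D$, Hölder's inequality and (F3) give
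$$\|f_j\|_{L^2(\sigma)}^2=\int ff_j\,d\sigma\le D^{1/\nu}\nu^j\|f_j\|_{L^2(\sigma)} .$$
Hence
$$\|f_j\|_{L^2(\sigma)}\le e(\log D)^j. \tag{S.3}$$

Take $s=Sb'$, where $S\sim\chi_m^2/m$ and $b'\sim\mathrm{Beta}(p/4,p/4-1/2)$ are independent. The product of $b'$ and an independent $\chi^2_{p-1}$ variable is $\chi^2_{p/2}$. Let $R^2$ be the product of $S$ and an independent $\chi^2_{p/2}$ variable, and let $\theta\sim\sigma$ be independent of $R$.

Under $P_1$, the length of an observation has the law of $R$ and is independent of its direction. The direction is uniform on the unit sphere of $v^\perp$, so its density is the Radon transform of $f$. By (F4),
$$P_1(A)=\sum_{j\ge0}\rho_j\,E\{f_j(\theta)1_A(R\theta)\}. \tag{S.4}$$

*Step 2: an exact identity.* Let $b\sim\mathrm{Beta}(p/4,p/4)$ be independent of $(G,\zeta,\zeta')$. Put
$$W=GG^T/m,\qquad Y=(b/m)^{1/2}G\zeta .$$
Given $(b,G)$, the law of $Y$ is $N(0,bW)$. The vector $g=G\zeta/|\zeta|$ is standard Gaussian and independent of $\zeta$, and $Y=(b|\zeta|^2/m)^{1/2}g$.

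Let $H_j$ be the polynomial of Lemma 2 formed from $f_j$. Given $(\zeta,g,\zeta')$, the vector $G\zeta'$ is isotropic Gaussian with mean $g\,\zeta^T\zeta'/|\zeta|$. The mean value property of harmonic functions therefore gives
$$E\{H_j(G)\mid\zeta,g\}=2^j(1/2)_j\,f_j(g)=2^j(1/2)_j\,|g|^{2j}f_j(g/|g|),$$
where $2^j(1/2)_j$ is the $2j$th moment of a standard normal variable.

Next, $E\{(1-b)^j|g|^{2j}\}=2^j(p/4)_j$. If the probability is reweighted in proportion to $(1-b)^j|g|^{2j}$, then $b$ and $|g|^2$ are independent with laws $\mathrm{Beta}(p/4,p/4+j)$ and $\chi^2_{p+2j}$. Their product is then $\chi^2_{p/2}$ for every $j$, so $|Y|$ has the law of $R$. Define
$$\psi_j=\frac{(-1)^j(1-b)^jH_j(G)}{4^j\,((p-1)/2)_j\,(p/4)_j},\qquad\psi_0=1 .$$
We have shown that
$$E\{\psi_j1_A(Y)\}=\rho_j\,E\{f_j(\theta)1_A(R\theta)\}\qquad\text{for all }j\ge0 . \tag{S.5}$$

*Step 3: positivity.* The denominator of $\psi_j$ is at least $(p^2/4)^j$. By Lemma 2 and (S.3), there is an absolute constant $C_1$ such that
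$$\|\psi_j\|_r\le\{C_1(rj/p)^{1/2}\log p\}^j\qquad(j\ge1,\ r\ge2,\ rj\le p/2).$$
Take $J=\lfloor c_1p/\log^2p\rfloor$, with $c_1$ so small that $J\le p/4$ and $C_1(2J/p)^{1/2}\log p\le1/4$. For $1\le j\le J$, choose $r=2J/j$. Then
$$\|\psi_j\|_2\le\|\psi_j\|_r\le4^{-j},\qquad P(|\psi_j|>2^{-j})\le2^{-jr}=4^{-J}.$$

Let $\psi=\sum_{j=0}^J\psi_j$. Then $E\psi=1$ by (S.5), and $\|\psi\|_2\le2$. Let $\mathcal E$ be the event that

- $|\psi_j|\le2^{-j}$ for $1\le j\le J$,
- $b\ge0.4$, and
- the eigenvalues of $W$ lie in $[0.36,1.96]$.

On $\mathcal E$ we have $\psi>0$ and $bW\in\mathcal K_8$. By (F2) with $x=\sqrt p$, and by chi-squared tail bounds for $b$,
$$P(\mathcal E^c)\le J4^{-J}+Ce^{-cp}.$$

Let $P_0$ be the law of $Y$ after reweighting in proportion to $\psi1_{\mathcal E}$. This weight is nonnegative and depends only on $(b,G)$, so $P_0$ is a mixture of the required kind. It differs from the signed measure $A\mapsto E\{\psi1_A(Y)\}$ by at most
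$$2E(|\psi|1_{\mathcal E^c})\le4P(\mathcal E^c)^{1/2}.$$
By (S.4) and (S.5), that signed measure differs from $P_1$ by at most
$$|\rho_J|\,\|f\|_{L^2(\sigma)}\le2^{-J}D^{1/2}.$$
For large $p$, the sum of the two bounds is at most $\exp(-cp/\log^2p)$. ∎

### S2. Proof of Theorem 1

Both maps are smooth, by differentiation under the integral sign. The equivariance of $\Lambda$ follows from (2.3). The off-diagonal events in (2.4) are cones, and $\Theta_{jj}$ is an increasing function of $\Sigma_{jj}$. This gives scale compatibility.

Every event in (2.3) and (2.4) contains a cube of side $1/(10p)$ lying in $\{|y|^2\le10\}$. Its centre can be taken of the form $e_k$, $e_j\pm e_k$ or $3e_j$. For $\Sigma\in\mathcal K_M$, the density on such a cube is at least $(2\pi M)^{-p/2}e^{-5M}$. This proves (3.1).

*The derivative of $\Lambda$ is invertible.* We regard $\Lambda$ as a function of $\Omega=\Sigma^{-1}\in\mathcal P$. Let $v_0=2(2\epsilon)^p$ be the common volume of the sets $B(x)$ in (2.3), and put
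$$w_A(\Omega)=-2\log\Big\{v_0^{-1}\int_Ae^{-y^T\Omega y/2}\,dy\Big\}.$$
Then
$$2\Lambda_{jk}=w_{B(e_j-e_k)}-w_{B(e_j+e_k)},\qquad2\Lambda_{jj}=w_{B(e_j)}-w_O . \tag{S.6}$$
The derivative of $w_A$ in a direction $X$ is $E_\Sigma(Y^TXY\mid Y\in A)$, which is an average of $X$ on $A$.

Suppose the derivative of $\Lambda$ vanishes in the direction $X$, and let $s=E_\Sigma(Y^TXY\mid Y\in O)$. Lemma 1 with $T=0$ gives $\|X-sI\|\le|s|/3$. If $s\ne0$, rescale $X$ so that $s=1$. Then $y^TXy\ge2|y|^2/3>8/3$ on $O$, which contradicts $s=1$. Hence $s=0$ and $X=0$.

*The map $\Lambda$ is proper.* Suppose every entry of $2\Lambda$ is at most $T$ in absolute value, and now put $s=w_O(\Omega)$. Each $w_{B(x)}(\Omega)$ is an average of $\Omega$ on $B(x)$. By (S.6) and Lemma 1,
$$\|\Omega-sI\|\le|s|/3+2pT. \tag{S.7}$$
Since $\Omega$ is positive definite, this forces $s\ge-3pT$.

If $s\ge\max(2,12pT)$, then (S.7) gives $\Omega\succeq(s/2)I$. On $O$ we then have $y^T\Omega y/2\ge|y|^2/2+s-2$, so
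$$v_0e^{-s/2}=\int_Oe^{-y^T\Omega y/2}\,dy\le(2\pi)^{p/2}e^{2-s}.$$
This bounds $s$ from above. Thus $|s|$, and by (S.7) also $\|\Omega\|$, is bounded in terms of $p$ and $T$. Moreover,
$$(2\pi)^{p/2}(\det\Omega)^{-1/2}\le v_0e^{-s/2}+\operatorname{vol}\{|y|\le2\},$$
so $\det\Omega$ is bounded away from zero. Hence $\Omega$ lies in a compact subset of $\mathcal P$. By (F1), $\Lambda$ is a diffeomorphism onto $\mathbb R^d$.

*The map $\Theta$.* Fix the covariance matrix of $x=(y_1,\dots,y_{j-1})^T$. Write $y_j=\sigma_j(\gamma^Tx+\varepsilon)$, where $\varepsilon$ is standard normal and independent of $x$. The admissible $j$th rows of $\Sigma$ correspond diffeomorphically to the pairs $(\gamma,\Sigma_{jj})\in\mathbb R^{j-1}\times(0,\infty)$. The map $\Sigma_{jj}\mapsto\Theta_{jj}$ is a diffeomorphism onto $\mathbb R$.

Let $\Phi$ be the standard normal distribution function. By symmetry,
$$\Theta_{jl}=\operatorname{logit}E\Big\{\Phi(\gamma^Tx)\ \Big|\ x_l>\sum_{k\ne l}|x_k|\Big\},\qquad l<j .$$
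The $l$th row of the Jacobian in $\gamma$ is a positive multiple of
$$E\Big\{\Phi'(\gamma^Tx)\,x^T\ \Big|\ x_l>\sum_{k\ne l}|x_k|\Big\}.$$
The Jacobian is therefore strictly diagonally dominant, and so invertible.

If $|\gamma|\to\infty$, pass to a subsequence along which one index $l$ maximizes $|\gamma_l|$ and $\gamma_l$ has constant sign. On the conditioning event,
$$\operatorname{sgn}(\gamma_l)\,\gamma^Tx\ge|\gamma_l|\Big(x_l-\sum_{k\ne l}|x_k|\Big)\to\infty ,$$
so $|\Theta_{jl}|\to\infty$. By (F1), $\gamma\mapsto(\Theta_{jl})_{l<j}$ is a diffeomorphism of $\mathbb R^{j-1}$. Induction on $j$ shows that $\Theta$ is a bijection onto $\mathbb R^d$ with an invertible block triangular derivative. ∎

### S3. Proof of Theorem 2

Let $\vartheta=e^\lambda/(1+e^\lambda)$. By (2.1), it takes values in $[\kappa,1-\kappa]$.

For a symmetric set $A$, averaging the likelihood ratio over $y$ and $-y$ gives
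$$N(\Delta,\Sigma)(A)=e^{-\Delta^T\Sigma^{-1}\Delta/2}\,E_\Sigma\{1_A(Y)\cosh(\Delta^T\Sigma^{-1}Y)\}\ge e^{-M\delta^2/2}P_\Sigma(A).$$
The same holds for $A^c$, so the two probabilities of $A$ differ by at most $M\delta^2/2$. By (2.1) and (d),
$$\{1-\vartheta(U_i)\}P_{\Sigma_i}(A_a^+)=\vartheta(U_i)P_{\Sigma_i}(A_a^-).$$
Consequently
$$E(R_i\mid U_i)\ge c\kappa,\qquad\big|E\{Z_i-R_i\vartheta(U_i)\mid U_i\}\big|\le M\delta^2/2 . \tag{S.8}$$

Put $\hat\Gamma=n^{-1}\sum_iK_h(U_i-u)R_ix_ix_i^T$. For every $u$, the set $\{z:u+hz\in[0,1]^q\}$ contains a cube of fixed size, with a corner at the origin, on which $K$ is bounded below. Hence (b) and (S.8) give $E\hat\Gamma\succeq2c_0\kappa I$ for some $c_0>0$. Also, $E|\hat\Gamma-E\hat\Gamma|^2\le C/(nh^q)$. Thus $\hat\Gamma\succeq c_0\kappa I$ outside an event of probability at most $C/(\kappa^2nh^q)$.

Let $t_u$ be the Taylor polynomial of $\vartheta$ of degree $\ell$ at $u$. On the support of $K_h(\cdot-u)$ we have $|\vartheta-t_u|\le Ch^\beta$. Define
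$$\xi=n^{-1}\sum_iK_h(U_i-u)\,x_i\{Z_i-R_it_u(U_i)\}.$$
By (S.8), $|E\xi|\le C(h^\beta+\delta^2)$. Also, $E|\xi-E\xi|^2\le C/(nh^q)$.

When $\hat\Gamma$ is invertible, the fitted intercept minus $\vartheta(u)$ is the first entry of $\hat\Gamma^{-1}\xi$. Clipping can only reduce this error, and $|\hat\vartheta-\vartheta|\le1$ always. Therefore
$$E\{\hat\vartheta(u)-\vartheta(u)\}^2\le C\kappa^{-2}\{h^{2\beta}+\delta^4+(nh^q)^{-1}\}.$$
The logit is $(2/\kappa)$-Lipschitz on $[\kappa,1-\kappa]$, which gives the upper bound.

For the lower bound, hold the other coordinates at their values at $\Sigma=I$. Let $h=n^{-1/(2\beta+q)}$, and let $\chi$ be a smooth, compactly supported function with $\chi(0)=1$. Compare
$$\lambda_0\equiv F_a(I)\qquad\text{and}\qquad\lambda_1=F_a(I)+ch^\beta\chi\{(\cdot-u)/h\}.$$
For small $c$ and large $n$, both satisfy the conditions. Since $F^{-1}$ is smooth, the Kullback–Leibler divergence between the two samples is $O(nh^{2\beta+q})=O(1)$. The two-point bound (Tsybakov (2009, Theorem 2.2)) gives a risk at $u$ of order at least $h^{2\beta}$. ∎

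### S4. Proof of Theorem 3

For a unit vector $v$ and $0\le\eta\le1$, put $\Sigma_{v,\eta}=I-(1-\eta)vv^T$. As $\eta\downarrow0$, this matrix leaves every compact subset of $\mathcal P$. So every unconstrained parametrization satisfies
$$|F(\Sigma_{v,\eta})|\to\infty\qquad(\eta\downarrow0). \tag{S.9}$$

*Part* (i). By (S.9), the $2d=p(p+1)$ symmetric Borel sets
$$\Big\{v:\limsup_{\eta\downarrow0}\pm F_a(\Sigma_{v,\eta})=\infty\Big\}$$
cover the sphere. One of them, $V$, has measure at least $1/(2d)$. Replacing $F_a$ by $-F_a$ if necessary, we take its sign to be positive.

The increasing function in the definition of scale compatibility maps $\mathbb R$ onto $\mathbb R$. Hence $\limsup_{\eta\downarrow0}F_a(s\Sigma_{v,\eta})=\infty$ for all $s>0$ and $v\in V$. Take $s$, $v$, $P_1$ and $P_0$ from Lemma 3.

We first approximate $P_1$ by mixtures on which $F_a$ is constant. If $t\ge F_a(sI)$, let $\eta_t(s,v)$ be the largest $\eta\in(0,1]$ with $F_a(s\Sigma_{v,\eta})\ge t$. This is a Borel function of $(s,v)$. By continuity, $\Sigma^t=s\Sigma_{v,\eta_t}$ satisfies $F_a(\Sigma^t)=t$, and $\eta_t\to0$ as $t\to\infty$. If $t<F_a(sI)$, let $\Sigma^t$ be a fixed matrix with $F_a=t$. Write $P^t$ for the mixture of the laws $N(0,\Sigma^t)$.

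We claim that $P^t\to P_1$ in total variation. Condition on $s$, and let $L_t$ be the density of the conditional mixture with respect to $N(0,sI)$. For large $t$ and $t'$, a Gaussian integral gives
$$\int L_tL_{t'}\,dN(0,sI)=E\Big[\big(1-\{1-\eta_t(s,v)\}\{1-\eta_{t'}(s,v')\}(v^Tv')^2\big)^{-1/2}\Big],$$
where $v$ and $v'$ are independent and uniform on $V$. The integrand converges to, and is dominated by, $\{1-(v^Tv')^2\}^{-1/2}$. This is integrable for $p\ge3$. Hence $(L_t)$ is Cauchy in $L^2$, and the conditional mixtures converge in total variation. Their limit must be their weak limit, the mixture over $v$ of $N\{0,s(I-vv^T)\}$. Integrating over $s$ proves the claim.

Now let $\hat T$ be honest and informative. The law $(P^t)^{\otimes n}$ is a mixture of sampling laws with $F_a(\Sigma_i)=t$ for all $i$. So
$$(P^t)^{\otimes n}(\hat T\ge t_0)\ge0.9\qquad\text{for }t\ge t_0 .$$
Letting $t\to\infty$ and then $t_0\to\infty$ gives $P_1^{\otimes n}(\hat T=\infty)\ge0.9$. Informativeness gives $P_0^{\otimes n}(\hat T=\infty)\le1/2$. Therefore
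$$0.4\le n\sup_A|P_1(A)-P_0(A)|\le n\exp(-cp/\log^2p),$$
which proves (i) after decreasing $c$.

*Part* (ii). Let $v\sim\sigma$ and $g\sim N(0,I)$ be independent, and put $Y_\eta=\Sigma_{v,\eta}^{1/2}g$. Then $Y_\eta\to Y_0$ almost surely. The law of $Y_\eta$ is spherically symmetric with squared radius $\chi^2_{p-1}+\eta\chi_1^2$, so it converges to the law of $Y_0$ in total variation. Approximating an indicator by bounded continuous functions gives $E|1_A(Y_\eta)-1_A(Y_0)|\to0$ for every Borel set $A$.

Hence there is a sequence $\eta\downarrow0$ along which $P_{\Sigma_{v,\eta}}(A)\to P_{\Sigma_{v,0}}(A)$, for almost every $v$ and for all $2d$ events of the parametrization. By (2.1) and (S.9), at least one of these limits is zero.

It follows that one event $A$ has $P_{\Sigma_{v,0}}(A)=0$ for all $v$ in a symmetric set $V$ of measure at least $1/(2d)$. The laws $N(0,s\Sigma_{v,0})$, $s>0$, have the same null sets, so $P_1(A)=0$ in Lemma 3. Thus
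$$\kappa_8(F)\le P_0(A)\le\exp(-cp/\log^2p).$$

*Part* (iii). Let $\hat T=\log(10n)$ if both $A_a^+$ and $A_a^-$ contain an observation, and let $\hat T=\infty$ otherwise. Suppose $F_a(\Sigma_i)=t$ for all $i$, with $|t|>\log(10n)$. Then one of the two events has probability below $1/(10n)$ for every $i$, so $\hat T=\infty$ with probability at least $0.9$. Thus $\hat T$ is honest.

On $\mathcal K_8$ we have $P(\hat T=\infty)\le2\exp\{-n\kappa_8(F)\}$. Hence $N(F)\le\lceil2/\kappa_8(F)\rceil$, and (3.1) completes the proof. ∎

*Proof of Remark 5.* Extend $F_a$ from $\mathcal K_8$ to an $L$-Lipschitz function $\tilde F$ on all symmetric matrices, and use the notation of Lemma 3. On $\{\|W\|\le2\}$, the map $G\mapsto\tilde F(W/2)$ is $L(2/m)^{1/2}$-Lipschitz, and
$$|\tilde F(bW)-\tilde F(W/2)|\le2L|b-1/2| .$$
Extend that map to all $G$ with the same Lipschitz constant. Gaussian concentration and chi-squared tail bounds then show that $\tilde F(bW)$ is within $L/\log p$ of a constant, except with probability $C\exp(-cp/\log^2p)$. Add this requirement to the event $\mathcal E$. Lemma 3 and the proof of (i) are otherwise unchanged. ∎
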